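\documentclass[]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{\bf Which diagonals should be kept? Optimal structured preconditioners for the Riesz-space equation in the presence of outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The dense Toeplitz matrices of Riesz fractional diffusion are often preconditioned by keeping a few diagonals. We ask how well this can be done when both the positions and the entries of these diagonals are free. Let $1<\alpha<2$, $\beta=2-\alpha$, and let $A_M$ be the shifted Gr\"unwald matrix of size $M$ for the one-dimensional problem. For a symmetric positive definite preconditioner $B$, not necessarily Toeplitz, we consider the ratio of the extreme eigenvalues of $B^{-1}A_M$ after discarding $k<M/2$ outliers at each end. With $N=M/(k+1)$, we prove that the best ratio is of order $\max\{1,N/s\}^{\alpha\beta/2}$ for bandwidth $s$, of order $N^{\alpha\beta/(m\alpha+\beta)}$ for $m$ pairs of diagonals in arbitrary positions, and of order $N^{\alpha\beta/(2r+\beta)}$ for quasiseparable order $r$. All constants depend only on $\alpha$, and explicit Toeplitz matrices attain the three bounds. In particular, order $\log M$ diagonals are necessary and sufficient for spectral equivalence, and no preconditioner with bounded $s$, $m$ or $r$ produces even a weak cluster at $1$. For $k=0$, the first two results extend to the constant-coefficient problem on a square.
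\end{abstract}

\section{Introduction}

This work concerns preconditioners for finite difference approximations of the Riesz fractional diffusion equation (RFDE) of order $\alpha\in(1,2)$. On a uniform one-dimensional grid with $M$ points, the coefficient matrix $A_M$ is dense, Toeplitz and symmetric positive definite (SPD). Its generating function has a zero of order $\alpha$, and its condition number grows like $M^\alpha$ \cite{DMS}.

The $\tau$ preconditioner is spectrally equivalent to $A_M$ \cite{HLNS}, at the price of fast transforms. Band matrices are a cheaper alternative. They give optimal preconditioners when the zero has even order \cite{Chan,Serra97}, whereas for our matrix the discrete Laplacian leaves a condition number of order $M^{2-\alpha}$ \cite{Serra95,DMS}. Other proposals truncate $A_M$ to a band, and then compensate on the diagonal \cite{LYJ,SLYL} or invert the result by Galerkin multigrid \cite{DKMT,ADMST}. In particular, Ahmad, Donatelli, Mazza, Serra-Capizzano and Trotti \cite{ADMST} retain a central band of width about $\log_2M$, and the iteration counts that they report grow with $M$. A further possibility is to combine several band solves, as in the rational preconditioner of \cite{AM}. Such combinations are quasiseparable, and $A_M$ itself has quasiseparable rank $O(\log M\log\varepsilon^{-1})$ up to an error $\varepsilon$ in the spectral norm \cite{MMR}.

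The experiment in \cite{ADMST} suggests a question. Is the growth caused by the entries of the band, by the position of its diagonals, or by their number? Since the preconditioned conjugate gradient (PCG) method tolerates outliers \cite{AxL}, an answer should also say what is gained by ignoring some eigenvalues. Negative results that allow for outliers are known for matrix algebras \cite{ST,NSV}, and for a fixed band Toeplitz preconditioner the absence of a cluster can be read from its symbol \cite{DMS}. Lower bounds for approximating fractional kernels by sums of exponentials follow from Hankel singular values, see e.g.\ \cite{Song}. We know of no sharp bound in the literature that covers all band, multi-diagonal or quasiseparable preconditioners of $A_M$, whose entries may vary arbitrarily with the row and with $M$.

Here we determine the optimum in these three classes, up to constants depending only on $\alpha$, for every size of the class and every number of outliers (Theorem~\ref{th:main}). For the setting of \cite{ADMST} the answer is as follows. The truncation to $\log_2M$ central diagonals has preconditioned condition number of order $(M/\log M)^\alpha$. The best entries in the same positions give $(M/\log M)^{\alpha(2-\alpha)/2}$. The same number of diagonals, moved to the positions $1,2,4,\dots$, gives $O(1)$, and no choice of $o(\log M)$ diagonals does. The upper bounds use familiar devices, namely diagonal compensation \cite{LYJ} and poles in geometric progression \cite{Ous}. The main work is in the lower bounds.

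Section~\ref{sec:prel} fixes the notation and states the main theorem. Section~\ref{sec:constr} gives the preconditioners. The lower bounds without outliers are proved in Section~\ref{sec:band} for band and multi-diagonal matrices, and in Section~\ref{sec:qs} for quasiseparable ones. Outliers are treated in Section~\ref{sec:out}. Section~\ref{sec:ex} contains examples and the 2D case, and Section~\ref{sec:end} concludes.

\section{Preliminaries}\label{sec:prel}

Throughout, $\alpha\in(1,2)$ is fixed and
\[
\beta=2-\alpha\in(0,1),\qquad \theta=\frac{\alpha\beta}{2},\qquad\text{so that}\qquad \frac1\theta=\frac1\alpha+\frac1\beta .
\]
We write $X\lesssim Y$ if $X\le cY$ with $c$ depending only on $\alpha$, and $X\asymp Y$ if also $Y\lesssim X$. Symmetric matrices are compared as quadratic forms, $X[u]=u^*Xu$, and eigenvalues are listed in increasing order. Vectors are extended by zero to $\Z$, and $\hat u(x)=\sum_ju_j{\rm e}^{-\iota jx}$. The $M\times M$ Toeplitz matrix generated by $g$ is $T_M(g)$, and $l(x)=2-2\cos x$.

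Consider $-\partial^\alpha u/\partial|x|^\alpha=b$ on an interval, with homogeneous Dirichlet conditions. The shifted Gr\"unwald scheme with step $h$ has matrix $h^{-\alpha}A_M$, where $A_M=T_M(f)$ and
\[
f(x)=\sum_{j\ge1}w_j\,l(jx),\qquad w_1=c(\alpha)(g_0+g_2),\qquad w_j=c(\alpha)g_{j+1}\quad(j\ge2).
\]
Here $g_j=(-1)^j\binom{\alpha}{j}$ and $c(\alpha)=-1/(2\cos\frac{\alpha\pi}2)$. The weights $w_j$ are positive and decreasing, and $w_j\asymp j^{-1-\alpha}$ \cite{HLNS,MMR}. Since $l(y)\le\min\{4,y^2\}$, and $l(y)\ge4y^2/\pi^2$ for $|y|\le\pi$, we have $f(x)\asymp|x|^\alpha$ on $[-\pi,\pi]$. We write $A=A_M$. Its form is
\begin{equation}\label{eq:form}
A[u]=\frac1{2\pi}\int_{-\pi}^{\pi}f|\hat u|^2=\sum_{i<j}w_{j-i}|u_i-u_j|^2\qquad(i,j\in\Z).
\end{equation}
If the vectors $u^{(p)}$ have disjoint supports, at most two of them contribute to a given difference. Hence, for this form and for any other with nonnegative weights,
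\begin{equation}\label{eq:disj}
A\Big[\sum_pu^{(p)}\Big]\le2\sum_pA[u^{(p)}].
\end{equation}
For an integer $\ell\ge1$, let $\phi_\ell(i)=\max\{0,1-|i|/\ell\}$ be the hat function. From $\|\phi_\ell-\phi_\ell(\cdot-j)\|^2\lesssim\min\{j^2/\ell,\ell\}$ we get
\begin{equation}\label{eq:hat}
A[\phi_\ell]\lesssim\ell^{1-\alpha}.
\end{equation}

\begin{lemma}\label{lem:eig}
It holds that $\lambda_1(A_M)\asymp M^{-\alpha}$ and $\lambda_{k+1}(A_M)\gtrsim((k+1)/M)^\alpha$ for $0\le k<M$.
\end{lemma}
\begin{proof}
The upper bound follows from \eqref{eq:hat} with $\ell=\lceil M/2\rceil$. Let $\xi=(k+1)/M$ and let $\chi$ be the indicator of $[-\xi,\xi]$. Then $f\gtrsim\xi^\alpha(1-\chi)$. The matrix $T_M(\chi)\ge0$ has trace $(k+1)/\pi$, so its $(k+1)$-st largest eigenvalue is at most $1/\pi$.
\end{proof}

\begin{definition}
For an SPD matrix $B$ of size $M$ and an integer $0\le k<M/2$, set
\[
\kappa_k(B)=\frac{\lambda_{M-k}(B^{-1}A_M)}{\lambda_{k+1}(B^{-1}A_M)}\ge1 .
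\]
For integers $s,m\ge1$ and $r\ge0$, an SPD matrix $B$ belongs to
\begin{itemize}
\item $\mathcal B_s$ if $B_{ij}=0$ for $|i-j|>s$;
\item $\mathcal D_m$ if the set $\{j-i:\ i<j,\ B_{ij}\ne0\}$ has at most $m$ elements;
\item $\mathcal Q_r$ if every block $(B_{ij})_{i\le t<j}$ has rank at most $r$.
\end{itemize}
\end{definition}

The class $\mathcal Q_r$ is closed under taking principal submatrices. It is also closed under inversion, by the block inversion formula. It contains every SPD matrix obtained by sums, products and inversions from band matrices whose bandwidths, counted with repetition, add up to at most $r$ \cite[Lemma 3.2]{MMR}.

\begin{theorem}\label{th:main}
Let $1<\alpha<2$, $0\le k<M/2$ and $N=M/(k+1)$. With constants independent of $M,k,s,m,r$,
\begin{align}
\inf_{B\in\mathcal B_s}\kappa_k(B)&\asymp\max\{1,N/s\}^{\theta},\label{eq:mB}\\
\inf_{B\in\mathcal D_m}\kappa_k(B)&\asymp N^{\sigma_m},& \sigma_m&=\frac{\alpha\beta}{m\alpha+\beta},\label{eq:mD}\\
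\inf_{B\in\mathcal Q_r}\kappa_k(B)&\asymp N^{\gamma_r},& \gamma_r&=\frac{\alpha\beta}{2r+\beta}.\label{eq:mQ}
\end{align}
In each case the order is attained by a Toeplitz matrix.
\end{theorem}

We will use the exponents in the form
\begin{equation}\label{eq:exp}
\frac1{\sigma_m}=\frac m\beta+\frac1\alpha\ge\frac{m+1}\alpha,\qquad
\frac1{\gamma_r}=\frac r\theta+\frac1\alpha\ge\frac{r+1}\alpha .
\end{equation}

\section{Three preconditioners}\label{sec:constr}

Given an integer $q\ge2$ and numbers $\xi_j=\varrho^j/N$ with $\varrho\ge2$, define
\begin{align}
g_{\mathcal B}(x)&=N^{-\alpha}+\sum_{j=1}^sw_j\,l(jx),\label{eq:gB}\\
g_{\mathcal D}(x)&=N^{-\alpha}+\sum_{j=0}^{m-1}q^{-j\alpha}\,l(q^jx),\label{eq:gD}\\
g_{\mathcal Q}(x)&=N^{-\alpha}+\sum_{j=1}^r\xi_j^\alpha\,\frac{l(x)}{l(x)+\xi_j^2}.\label{eq:gQ}
\end{align}
The corresponding Toeplitz matrices lie in $\mathcal B_s$, $\mathcal D_m$ and $\mathcal Q_r$. For the last one, note that the Fourier coefficients of $1/(l+\xi^2)$ have the form $cz^{|i|}$.

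\begin{proposition}\label{pr:upper}
The upper bounds of Theorem~\ref{th:main} are attained by $T_M(g_{\mathcal B})$, by $T_M(g_{\mathcal D})$ with $q=\max\{2,\lceil N^{\sigma_m/\beta}\rceil\}$, and by $T_M(g_{\mathcal Q})$ with $\varrho=\max\{2,N^{\gamma_r/\theta}\}$.
\end{proposition}
\begin{proof}
Let $K$ be the claimed bound. It suffices to show that
\begin{equation}\label{eq:sand}
K^{-1}|x|^\alpha\lesssim g(x)\lesssim N^{-\alpha}+|x|^\alpha,\qquad|x|\le\pi .
\end{equation}
Indeed, $B=T_M(g)$ then satisfies $K^{-1}A\lesssim B\lesssim A+N^{-\alpha}I$. By Lemma~\ref{lem:eig}, $B\lesssim A$ on a subspace of codimension $k$. Thus $\lambda_M(B^{-1}A)\lesssim K$ and $\lambda_{k+1}(B^{-1}A)\gtrsim1$.

The upper estimate in \eqref{eq:sand} is clear for $g_{\mathcal B}$. In the other two sums each term is $\lesssim\xi^\alpha\min\{1,x^2/\xi^2\}$, where $\xi$ runs through a geometric sequence of ratio at least $2$. So each sum is $\lesssim|x|^\alpha$. For the lower estimate we use the weighted arithmetic-geometric mean inequality
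\begin{equation}\label{eq:amgm}
a^{\alpha}+b^{-\beta}x^2\ge(a/b)^{\theta}|x|^\alpha\qquad(a,b>0).
\end{equation}

The sum in \eqref{eq:gB} is $\gtrsim x^2\min\{s,\pi/|x|\}^\beta$. This is $\gtrsim|x|^\alpha$ for $|x|\ge\pi/s$. For smaller $x$, apply \eqref{eq:amgm} with $a=1/N$ and $b=1/s$.

In \eqref{eq:gD}, if $\pi q^{-j-1}\le|x|\le\pi q^{-j}$ with $j\le m-2$, the $j$-th term is $\gtrsim q^{j\beta}x^2\ge q^{-\beta}|x|^\alpha$. If $|x|\le\pi q^{1-m}$, apply \eqref{eq:amgm} to the constant and the last term. So \eqref{eq:sand} holds with
\begin{equation}\label{eq:KD}
K=\max\{q^\beta,(Nq^{1-m})^\theta\}.
\end{equation}
Since $1/\sigma_m=(m-1)/\beta+1/\theta$, our choice of $q$ gives $K\lesssim N^{\sigma_m}$.

In \eqref{eq:gQ} the constant is $\xi_0^\alpha$, which suffices for $|x|\le\xi_0$. For $\xi_{j-1}\le|x|\le\xi_j$ with $1\le j\le r$ we have $g\gtrsim\xi_{j-1}^\alpha+\xi_j^{-\beta}x^2\ge\varrho^{-\theta}|x|^\alpha$, and $\varrho^\theta\lesssim N^{\gamma_r}$. For $|x|\ge\xi_r$ we have $g\gtrsim\xi_r^\alpha\ge N^{-\gamma_r}$, by \eqref{eq:exp}.
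\end{proof}

\begin{remark}\label{rem:trunc}
The plain truncation of $A$ to bandwidth $s\le M$ is generated by
\[
2\sum_{j>s}w_j+\sum_{j\le s}w_j\,l(jx)\asymp s^{-\alpha}+|x|^\alpha .
\]
It is therefore equivalent to $A+s^{-\alpha}I$, and $\kappa_0\asymp(M/s)^\alpha$. It differs from the optimal choice \eqref{eq:gB} only on the main diagonal.
\end{remark}

\begin{remark}
The eigenvalues of $\tau(A)^{-1}A$ lie in $(1/2,3/2)$, and those of $\tau(A)$ are the values at $j\pi/(M+1)$ of the truncated symbol with $s=M-1$ \cite[Theorem 4.4 and Lemma 3.1]{HLNS}. Hence $A\asymp T_M(l)^{\alpha/2}$. Writing $g_{\mathcal Q}=R(l)$, we see from \eqref{eq:sand} that $R(T_M(l))$ also attains \eqref{eq:mQ}. The zeros of $R$ are simple and negative, so its inverse is applied by $r$ shifted tridiagonal solves.
\end{remark}

\section{Band and multi-diagonal approximations}\label{sec:band}

In this section $\kappa=\kappa_0(B)$, and $B$ is scaled so that $\kappa^{-1}A\le B\le A$. Although $B$ need not be Toeplitz, a symbol can be attached to each of its leading blocks. We call $j-i$ an \emph{offset} of $B$ if $i<j$ and $B_{ij}\ne0$.

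\begin{lemma}\label{lem:symbol}
For each $1\le n\le M$ there is a cosine polynomial $G_n$, whose positive frequencies are offsets of $B$ smaller than $n$, such that
\begin{equation}\label{eq:Gn}
\kappa^{-1}|x|^\alpha\lesssim G_n(x)\lesssim n^{-\alpha}+|x|^\alpha,\qquad|x|\le\pi .
\end{equation}
\end{lemma}
\begin{proof}
Let $\omega\in\R^n$ be a unit eigenvector for $\lambda_1(A_n)$, let $v_x=(\omega_j{\rm e}^{\iota jx})_j$, and set
\[
G_n(x)=B[v_x]=\sum_{i,j\le n}B_{ij}\omega_i\omega_j\cos((i-j)x).
\]
The measure $d\mu=|\hat\omega(y)|^2dy/2\pi$ is a probability on the circle, with $\int f\,d\mu=\lambda_1(A_n)$ and $A[v_x]=\int f(x+y)\,d\mu(y)$. As $f(x)\asymp{\rm dist}(x,2\pi\Z)^\alpha$, we have $f(x+y)\lesssim f(x)+f(y)$ and $f(x)\lesssim f(x+y)+f(y)$. Integration gives
\[
A[v_x]\lesssim f(x)+n^{-\alpha},\qquad f(x)\lesssim A[v_x]+\lambda_1(A_n)\le2A[v_x].\qedhere
\]
\end{proof}

Two obstructions now appear. The frequencies up to $d$ cannot give $G_n$ a curvature larger than $d^\beta$. A single higher frequency $d'$ does not help at the multiples of $2\pi/d'$.

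\begin{lemma}\label{lem:curv}
Let $1\le d\le n$.
\begin{itemize}
\item[(a)] If $G_n$ has degree at most $d$, then $\kappa\gtrsim(n/d)^\theta$.
\item[(b)] If $d'\ge2d$ and $G_n$ has no frequency above $d$ other than $d'$, then $\kappa\gtrsim\min\{(n/d)^\theta,(d'/d)^\beta\}$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $P$ be the part of $G_n$ with frequencies at most $d$. Fix a Schwartz function $\chi$ whose Fourier transform equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. In both cases
\[
P''(x)=d^2\int_\R G_n(x-y/d)\,\chi''(y)\,dy .
\]
By periodicity, the upper bound in \eqref{eq:Gn} holds on all of $\R$. Thus $|P''(x)|\lesssim d^{2-\alpha}=d^\beta$ for $|x|\le\pi/d$. Since $P$ is even, $P(x)-P(0)\lesssim d^\beta x^2$ there.

Put $x_*=n^{-\alpha/2}d^{-\beta/2}\le1/d$, so that $n^{-\alpha}=d^\beta x_*^2$. Suppose that $x\in[x_*,\pi/d]$ satisfies $G_n(x)-G_n(0)=P(x)-P(0)$. Then \eqref{eq:Gn} yields
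\[
\kappa^{-1}x^\alpha\lesssim n^{-\alpha}+d^\beta x^2\le2d^\beta x^2,\qquad\text{that is,}\qquad\kappa\gtrsim(dx)^{-\beta}.
\]
In case (a), take $x=x_*$ and note that $(dx_*)^{-\beta}=(n/d)^\theta$. In case (b), take the smallest multiple of $2\pi/d'$ that is at least $x_*$. It satisfies $x\le\max\{2x_*,2\pi/d'\}\le\pi/d$.
\end{proof}

\begin{proposition}\label{pr:BD}
The lower bounds in \eqref{eq:mB} and \eqref{eq:mD} hold for $k=0$.
\end{proposition}
\begin{proof}
For \eqref{eq:mB} we may assume $s\le M$, and we apply Lemma~\ref{lem:curv}(a) with $n=M$ and $d=s$.

For \eqref{eq:mD}, let $d_1<\dots<d_p$, with $p\le m$, be the offsets of $B$, and put $d_{p+1}=M$. Set $a=\Lambda\kappa^{1/\alpha}$ and $b=\Lambda\kappa^{1/\beta}$, where $\Lambda\ge2$ is a large constant. Then $1\le a\le b$, because $\alpha>\beta$.

Lemma~\ref{lem:curv}(a) with $n=M$ gives $M/d_p\le ab$ if $p\ge1$. For $1\le j<p$, apply Lemma~\ref{lem:curv}(b) with $(d,d',n)=(d_j,d_{j+1},d_{j+2})$. It shows that
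\[
d_{j+1}/d_j\le b\qquad\text{or}\qquad d_{j+2}/d_j\le ab\le b^2,
\]
where the first alternative is automatic if $d_{j+1}<2d_j$. Downward induction on $j$ now gives
\begin{equation}\label{eq:chain}
M/d_j\le ab^{\,p+1-j},\qquad1\le j\le p+1 .
\end{equation}

We claim that $M\le ab^m$. If $p=0$, then $G_M$ is constant, and \eqref{eq:Gn} at $0$ and $\pi$ gives $M\le a$. If $p\ge1$ and $d_1=1$, use \eqref{eq:chain} with $j=1$. If $p\ge1$ and $d_1\ge2$, then $G_{d_2}$ has period $2\pi/d_1$, so it takes the value $G_{d_2}(0)$ at a point of $[2\pi/3,\pi]$. By \eqref{eq:Gn}, $d_2\le a\le b$, and we use \eqref{eq:chain} with $j=2$.

Thus $M\le\Lambda^{m+1}\kappa^{1/\sigma_m}$, and \eqref{eq:exp} gives $\kappa\ge\Lambda^{-\alpha}M^{\sigma_m}$.
\end{proof}

\section{Quasiseparable approximations}\label{sec:qs}

The averaging in Lemma~\ref{lem:symbol} destroys rank structure, so a different argument is needed. We show that on a long interval either the off-diagonal blocks contain a good pivot, or the matrix behaves like a band matrix under Galerkin coarsening. The second case is excluded as in Section~\ref{sec:band}. In the first, one elimination step lowers the rank on a subinterval, and this can happen only $r$ times.

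\subsection{Passing to the inverse}

Let $B\in\mathcal Q_r$ and $\kappa=\kappa_0(B)$. We first replace the order $\alpha$ by $\beta<1$. Define
\[
H[v]=\sum_{i<j}(j-i)^{-1-\beta}(v_i-v_j)^2\asymp\int_{-\pi}^\pi|x|^\beta|\hat v|^2 ,
\]
and let $H_J$ be the SPD matrix of this form on a finite set $J\subset\Z$. Let $D$ be the $(M+1)\times M$ matrix with $(Du)_i=u_i-u_{i-1}$, and put
\[
C=DB^{-1}D^T,\qquad\text{so that}\qquad C[v]=\sup_{u\ne0}\frac{(v^TDu)^2}{B[u]} .
\]
Since $|1-{\rm e}^{-\iota x}|\le|x|^{\beta/2}|x|^{\alpha/2}$, the Cauchy--Schwarz inequality gives $(v^TDu)^2\le c_*H[v]A[u]$ with $c_*=c_*(\alpha)$. We scale $B$ so that $c_*A\le B\le c_*\kappa A$. Then
\begin{equation}\label{eq:C}
\kappa^{-1}\frac{(v^TDu)^2}{A[u]}\lesssim C[v]\le H[v],\qquad C\one=0 .
\end{equation}
The block $(C_{ij})_{i<t<j}$ is obtained from $((B^{-1})_{ij})_{i<t\le j}$ by taking differences of rows and columns. So it has rank at most $r$.

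For a matrix $Q\ge0$ whose index set contains $J$, let $Q_J$ be its principal submatrix and set $\nu_J(Q)=\tr(H_J^{-1}Q_J)$. Clearly $Q_J\le\nu_J(Q)H_J$.

\begin{lemma}\label{lem:H}
\begin{itemize}
\item[(a)] If $J_1,J_2,\dots$ are disjoint subsets of $J$, then $\sum_p\nu_{J_p}(Q)\le2\nu_J(Q)$.
\item[(b)] If $J$ is an interval, then $H[\one_J]\lesssim|J|^{1-\beta}$ and $H[\phi_\ell(\cdot-t)\one_J]\lesssim\ell^{1-\beta}$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) By linearity we may take $Q=aa^T$, for which $\nu_J(Q)=\sup_v(a^Tv)^2/H[v]$ over $v$ supported in $J$. Let $v_p=H_{J_p}^{-1}a|_{J_p}$ and $v=\sum_pv_p$. The sum $S=\sum_p\nu_{J_p}(Q)$ equals both $a^Tv$ and $\sum_pH[v_p]$. By \eqref{eq:disj}, $S^2\le\nu_J(Q)H[v]\le2\nu_J(Q)S$.

(b) We have $H[\one_J]=2\sum_jj^{-1-\beta}\min\{j,|J|\}$. A truncated hat is an average of indicators of intervals with fewer than $2\ell$ points, and $H$ is convex.
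\end{proof}

\begin{definition}
Let $J\subset\{1,\dots,M+1\}$ be an interval. A \emph{$\rho$-splitting} on $J$ is a pair of real matrices $(F,Q)$ indexed by $J$, with $Q\ge0$, such that
\begin{itemize}
\item[(S1)] $|u^TFv|\le Q[u]^{1/2}Q[v]^{1/2}$ for all $u,v\in\R^J$;
\item[(S2)] $\nu_J(Q)\le1$;
\item[(S3)] for every $t\in J$, the block $(G_{ij})_{i<t<j}$ of $G=C_J-F$ has rank at most $\rho$.
\end{itemize}
The \emph{initial splitting} is the $r$-splitting $(0,0)$ on $\{1,\dots,M+1\}$.
\end{definition}

With $W=C_J+Q$, every splitting satisfies
\begin{equation}\label{eq:W}
|u^TGv|\le W[u]^{1/2}W[v]^{1/2},\qquad W\le2H_J .
\end{equation}
Given an integer $\ell_0\ge1$, put $\ell_j=2^j\ell_0$ and $\phi_{j,t}=\phi_{\ell_j}(\cdot-t)\one_J$ for $t\in\Z$. Given also $\varepsilon\in(0,1]$, a \emph{pivot} is a pair $\phi=\phi_{j,t}$, $\psi=\phi_{j,t+p\ell_j}$, with $j\ge0$ and $3\le p\le6$, such that
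\begin{equation}\label{eq:pivot}
|\phi^TG\psi|>\varepsilon2^{-j}\,W[\phi]^{1/2}W[\psi]^{1/2}.
\end{equation}

\subsection{Behaviour of the coarse stencils}

\begin{lemma}\label{lem:nopivot}
There is $\varepsilon\in(0,1]$, depending only on $\alpha$, with the following property. If a splitting on $J$ has no pivot, then $|J|\lesssim\ell_0\kappa^{1/\theta}$. If the initial splitting has no pivot, then $M+1\lesssim\ell_0\kappa^{1/\alpha}$.
\end{lemma}
\begin{proof}
Let $n=|J|$. We may assume $n\ge8\ell_0$. Let $L$ be the first index with $\ell_L\ge n$. Define the averaged stencils
\[
c^{(j)}_p=\frac1{n\ell_j}\sum_{t\in\Z}\phi_{j,t}^TC\phi_{j,t+p\ell_j},\qquad
\eta_j=\frac1{n\ell_j}\sum_{t\in\Z}Q[\phi_{j,t}].
\]
Then $c^{(j)}_{-p}=c^{(j)}_p$ and $|c_p^{(j)}|\le c_0^{(j)}$. The relation $\phi_{j+1,t}=\frac12\phi_{j,t-\ell_j}+\phi_{j,t}+\frac12\phi_{j,t+\ell_j}$ gives the Galerkin recursion of linear interpolation,
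\begin{equation}\label{eq:rec}
c^{(j+1)}_p=\tfrac18\big(c^{(j)}_{2p-2}+4c^{(j)}_{2p-1}+6c^{(j)}_{2p}+4c^{(j)}_{2p+1}+c^{(j)}_{2p+2}\big).
\end{equation}
Set $\mu=C[\one_J]/n+\nu_J(Q)n^{-\beta}$. By Lemma~\ref{lem:H}(b), $\mu\lesssim n^{-\beta}$. For the initial splitting, $\mu=0$ by \eqref{eq:C}.

\emph{Step 1: the outer entries.} Let $e_j=\max_{3\le p\le6}|c_p^{(j)}|$. We have $C_J=G+F$ and there is no pivot, so (S1) and the Cauchy--Schwarz inequality in $t$ give
\begin{equation}\label{eq:e}
e_j\le\varepsilon2^{-j}c_0^{(j)}+2\eta_j .
\end{equation}
For $t$ in a fixed residue class modulo $2\ell_j$, the vectors $\phi_{j,t}$ have disjoint supports. Lemma~\ref{lem:H} therefore gives $\eta_j\lesssim\nu_J(Q)\ell_j^{1-\beta}/n$. As $\beta<1$, it follows that $\sum_{j<L}\eta_j\lesssim\mu$.

\emph{Step 2: the central entries.} By \eqref{eq:rec}, the vector $\mathbf c^{(j)}=(c_0^{(j)},c_1^{(j)},c_2^{(j)})^T$ satisfies
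\[
\mathbf c^{(j+1)}=\frac18\begin{bmatrix}6&8&2\\1&4&6\\0&0&1\end{bmatrix}\mathbf c^{(j)}+O(e_j).
\]
The matrix has eigenvalues $1,\frac14,\frac18$, with eigenvectors $(4,1,0)^T$, $(2,-1,0)^T$, $(6,-4,1)^T$. Let $x_j,y_j,z_j$ be the coordinates of $\mathbf c^{(j)}$ in this basis. In particular, $6x_j=c_0^{(j)}+2c_1^{(j)}+2c_2^{(j)}$.

At level $0$, \eqref{eq:C} and Lemma~\ref{lem:H}(b) give $|y_0|+|z_0|\lesssim c_0^{(0)}\lesssim\ell_0^{-\beta}$. At level $L$ we have $c_p^{(L)}=0$ for $|p|\ge3$, since two such hats cannot both meet $J$. Moreover, $\sum_p\phi_{L,t+p\ell_L}=\one_J$ and $\sum_t\phi_{L,t}=\ell_L\one_J$. Hence $6x_L=C[\one_J]/n\le\mu$.

We solve for $x_j$ backwards from level $L$, and for $y_j,z_j$ forwards from level $0$. With $b_j=\mu+4^{-j}\ell_0^{-\beta}$, this yields
\[
c_0^{(j)}\lesssim b_j+\sum_{j\le i<L}e_i+\sum_{i<j}4^{i-j}e_i,\qquad0\le j\le L .
\]
Let $\Gamma=\max_{j\le L}c_0^{(j)}/b_j$. We have $b_i\le b_j$ for $i\ge j$, and $4^{i-j}b_i\le b_j$ for $i<j$. Inserting \eqref{eq:e}, we obtain $\Gamma\le c(1+\varepsilon\Gamma)$ with $c=c(\alpha)\ge1$. We fix $\varepsilon=1/(2c)$ and conclude that
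\begin{equation}\label{eq:up}
c_0^{(j)}\lesssim\mu+4^{-j}\ell_0^{-\beta}.
\end{equation}

\emph{Step 3: a lower bound.} Let $\ell=\ell_j\le n/8$. At least $n/2$ values of $t$ satisfy $[t-\ell,t+3\ell]\cap\Z\subset J$. For such $t$, the hat $u=\phi_{2\ell}(\cdot-t-\ell)$ belongs to $\R^M$, and $Du=1/(2\ell)$ on the support of $\phi_{j,t}$. Thus $\phi_{j,t}^TDu=1/2$. By \eqref{eq:hat} and \eqref{eq:C}, $C[\phi_{j,t}]\gtrsim\kappa^{-1}\ell^{1-\beta}$, so $c_0^{(j)}\gtrsim\kappa^{-1}\ell^{-\beta}$. Together with \eqref{eq:up}, this gives
\[
\kappa^{-1}\lesssim\mu\ell^\beta+(\ell_0/\ell)^\alpha .
\]
For the initial splitting, take the largest $\ell_j\le n/8$ to get $\kappa^{-1}\lesssim(\ell_0/n)^\alpha$. In general, take the largest $\ell_j\le(n/8)^{\beta/2}\ell_0^{\alpha/2}$ to get $\kappa^{-1}\lesssim(\ell_0/n)^\theta$.
\end{proof}

\subsection{Elimination of a pivot}

\begin{lemma}\label{lem:elim}
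Let $n'\ge1$ be an integer and let $\ell_0\ge11n'/\varepsilon$. If a $\rho$-splitting has a pivot, then $\rho\ge1$, and there is a $(\rho-1)$-splitting on an interval with $n'$ points.
\end{lemma}
\begin{proof}
Let $(\phi,\psi)$ be as in \eqref{eq:pivot} and put $\delta=\varepsilon2^{-j}$. By \eqref{eq:W} and \eqref{eq:pivot}, $W[\phi]$ and $W[\psi]$ are positive. We normalize both to $1$, so that $d=\phi^TG\psi$ satisfies $|d|>\delta$. Set $a=G\psi$, $b=G^T\phi$, and
\[
F'=F+\frac{ab^T}{d},\qquad Q'=Q+\frac{aa^T+bb^T}{|d|}.
\]
The pair $(F',Q')$ satisfies (S1), by the Cauchy--Schwarz inequality. From \eqref{eq:W} we get $(a^Tu)^2\le2H[u]$ and $(b^Tu)^2\le2H[u]$. Hence $\nu_J(Q')\le1+4/\delta\le5/\delta$.

The interval $J_*=\{t+\ell_j,\dots,t+2\ell_j\}$ lies strictly between the nonempty supports of $\phi$ and $\psi$, so $J_*\subset J$. For $t'\in J_*$, let $X$ be the block of $G$ with rows before $t'$ and columns after $t'$. Then $\phi^TX\psi=d\ne0$, so $\rho\ge1$. The same block of $C_J-F'$ is
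\[
X-\frac{X\psi\,\phi^TX}{\phi^TX\psi}.
\]
This is Wedderburn's rank reduction \cite{CFG}. Its kernel contains both $\ker X$ and $\psi$, so its rank is at most $\rho-1$.

Finally, $\lceil10/\delta\rceil n'\le11n'/\delta\le\ell_j$. So $J_*$ contains $\lceil10/\delta\rceil$ disjoint intervals with $n'$ points. By Lemma~\ref{lem:H}(a), one of them, say $J'$, satisfies $\nu_{J'}(Q')\le1$. The restriction of $(F',Q')$ to $J'$ is the required splitting.
\end{proof}

\begin{proposition}\label{pr:Q}
The lower bound in \eqref{eq:mQ} holds for $k=0$.
\end{proposition}
\begin{proof}
Apply the last two lemmas with $\ell_0=\lceil11/\varepsilon\rceil n'$. They provide a constant $\Lambda=\Lambda(\alpha)\ge1$ with the following property. If there is a $\rho$-splitting on an interval with at least $\Lambda\kappa^{1/\theta}n'$ points, then $\rho\ge1$, and there is a $(\rho-1)$-splitting on an interval with $n'$ points. For the initial splitting, $\Lambda\kappa^{1/\alpha}n'$ points suffice.

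Let $P=\lceil\Lambda\kappa^{1/\theta}\rceil$, and suppose that $M+1\ge\Lambda\kappa^{1/\alpha}P^r$. Then $r\ge1$, and we obtain successively an $(r-1)$-splitting on $P^r$ points, an $(r-2)$-splitting on $P^{r-1}$ points, and so on, down to a $0$-splitting on $P$ points. One more application gives $0\ge1$, a contradiction. Hence $M\le(2\Lambda)^{r+1}\kappa^{1/\gamma_r}$, and \eqref{eq:exp} gives $\kappa\ge(2\Lambda)^{-\alpha}M^{\gamma_r}$.
\end{proof}

\section{Outliers}\label{sec:out}

We now reduce the case $k\ge1$ to the case $k=0$ for a smaller matrix. For $n\ge1$, consider the intervals $I_p=2n(p-1)+\{1,\dots,n\}$. They are separated by gaps of $n$ points. If $U\subset\{1,\dots,M\}$ is a union of some of them, let $\widehat A_U$ be the block diagonal matrix with one copy of $A_n$ for each interval. Then
\begin{equation}\label{eq:sep}
\tfrac12\widehat A_U\le A_U\le2\widehat A_U .
\end{equation}
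The upper bound is \eqref{eq:disj}. For the lower bound, fix $i\in I_p\subset U$, and move each $j\in U\setminus I_p$ by $n$ places towards $I_p$. This map is injective, lands outside $U$, and decreases $|i-j|$. As the weights decrease, $\sum_{j\notin I_p}w_{|i-j|}\le2\sum_{j\notin U}w_{|i-j|}$. It remains to drop from \eqref{eq:form} the terms that couple two different intervals of $U$.

The next proof contains a selection step of Kashin--Tzafriri type. We carry it out with a determinant potential, a relative of the barrier method of \cite{BSS}.

\begin{lemma}\label{lem:out}
Let $B$ be SPD and let $1\le k<M/2$. Let $\mathcal P$ be a set of $50k$ indices $p$ with $I_p\subset\{1,\dots,M\}$. Then there are $S\subset\mathcal P$ and $p\in S$ such that, with $U=\bigcup_{p'\in S}I_{p'}$, the matrix
\[
B'=\Big(\big((B_U)^{-1}\big)_{I_p}\Big)^{-1}
\]
satisfies $\kappa_0(B')\le16\,\kappa_k(B)$ as a preconditioner for $A_n$.
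\end{lemma}
\begin{proof}
Put $\kappa=\kappa_k(B)$ and scale $B$ so that $\lambda_{M-k}(B^{-1}A)=1$. Then $A^{-1/2}BA^{-1/2}$ has at most $k$ eigenvalues below $1$ and at most $k$ above $\kappa$. So $B\le\kappa A$ on a subspace of codimension $k$, and $B\ge A-ZZ^T$ for some $Z\in\R^{M\times k}$ with $ZZ^T\le A$.

Let $Z_p$ consist of the rows of $Z$ in $I_p$, and set $X_p=Z_p^TA_n^{-1}Z_p$. For $S\subset\mathcal P$ with union $U$ and for $c>0$,
\[
\sum_{p\in S}X_p\le cI_k\quad\Longleftrightarrow\quad(ZZ^T)_U\le c\widehat A_U .
\]
In particular, \eqref{eq:sep} gives $\sum_{p\in\mathcal P}X_p\le2I_k$.

Among the sets $S$ for which $Y=\frac14I_k-\sum_{p\in S}X_p$ is positive definite, choose one that maximizes $2^{|S|}\det Y$. For $p\in S$, maximality gives
\[
1+\tr(Y^{-1}X_p)\le\det(I_k+Y^{-1}X_p)\le2 .
\]
Summing over $p\in S$, we get $\tr Y^{-1}\le4(k+|S|)$. For $p\notin S$ we have $\tr(Y^{-1}X_p)\ge\frac12$. Otherwise $Y-X_p$ would be positive definite with determinant larger than $\frac12\det Y$, contradicting maximality. Therefore
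\[
\tfrac12(50k-|S|)\le2\tr Y^{-1}\le8(k+|S|),\qquad\text{so that}\qquad|S|\ge2k .
\]

For this $S$, \eqref{eq:sep} gives $B_U\ge\frac12\widehat A_U-\frac14\widehat A_U$. It also gives $B_U\le2\kappa\widehat A_U$ on a subspace of codimension at most $k$. Thus $E=\widehat A_U^{1/2}(B_U)^{-1}\widehat A_U^{1/2}$ satisfies
\[
\frac1{2\kappa}(I-\Pi)\le E\le4I
\]
for an orthogonal projector $\Pi$ of rank at most $k$. Since $|S|\ge2k$, some diagonal block $\Pi_{I_p}$ has trace at most $\frac12$. The eigenvalues of $E_{I_p}=A_n^{1/2}(B')^{-1}A_n^{1/2}$ then lie in $[1/(4\kappa),4]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
By Propositions~\ref{pr:upper}, \ref{pr:BD} and \ref{pr:Q}, only the lower bounds for $k\ge1$ remain.

For $B\in\mathcal Q_r$, take $n=\lfloor M/(100k)\rfloor$ and $\mathcal P=\{1,\dots,50k\}$. If $n=0$, then $N<100$ and there is nothing to prove. Otherwise $n\gtrsim N$. The matrix $B'$ of Lemma~\ref{lem:out} is obtained by taking principal submatrices and inverses, so $B'\in\mathcal Q_r$. Hence $\kappa_k(B)\gtrsim n^{\gamma_r}\gtrsim N^{\gamma_r}$.

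For $B\in\mathcal B_s$, make the same choice. If $n<s$, then $N<100s$ and there is nothing to prove. Otherwise $B_U$ is block diagonal, so $B'=B_{I_p}\in\mathcal B_s$ and $\kappa_k(B)\gtrsim(n/s)^\theta$.

For $B\in\mathcal D_m$, take $n=\lfloor M/(100k(2m+1))\rfloor$. Since $\sigma_m\le1/m$, we have $(2m+1)^{\sigma_m}\le3$. So the case $n=0$ is trivial, and otherwise $n^{\sigma_m}\gtrsim N^{\sigma_m}$. A translate of $I_p$ meets at most one of the intervals, so $B$ couples each interval with at most $2m$ others. Among the first $50k(2m+1)$ intervals we can therefore choose greedily $50k$ that are mutually uncoupled. With this $\mathcal P$, the matrix $B_U$ is block diagonal, $B'=B_{I_p}\in\mathcal D_m$, and $\kappa_k(B)\gtrsim n^{\sigma_m}$.
\end{proof}

\begin{corollary}\label{cor:cluster}
There is $c=c(\alpha)>0$ such that, for all $0<a<b$, the number of eigenvalues of $B^{-1}A_M$ outside $[a,b]$ is at least
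\[
\frac Ms\Big(\frac{ca}b\Big)^{1/\theta}-1,\qquad M\Big(\frac{ca}b\Big)^{1/\sigma_m}-1,\qquad M\Big(\frac{ca}b\Big)^{1/\gamma_r}-1
\]
for $B$ in $\mathcal B_s$, $\mathcal D_m$, $\mathcal Q_r$, respectively. In particular, if $s$, $m$ or $r$ stays bounded as $M\to\infty$, the spectrum is not weakly clustered at any positive number.
\end{corollary}
\begin{proof}
Let $k$ be the number of these eigenvalues. If $k<M/2$, then $\kappa_k(B)\le b/a$ and Theorem~\ref{th:main} applies. If $k\ge M/2$, the claim holds as soon as $c\le1/4$, because the exponents $1/\theta$, $1/\sigma_m$, $1/\gamma_r$ exceed $1/2$.
\end{proof}

\section{Examples and 2D problems}\label{sec:ex}

Table~\ref{tab:exp} evaluates the exponents for the three orders used in \cite{ADMST}. The values come from the formulas above, not from experiments.

\begin{table}[h]
\caption{Exponent of $M$ in $\kappa_0$, for fixed $s$, $m$, $r$ (three decimals).}\label{tab:exp}
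\centering
\begin{tabular}{lcccc}
\toprule
Preconditioner & Exponent & $\alpha=1.2$ & $\alpha=1.5$ & $\alpha=1.8$\\
\midrule
Plain truncation & $\alpha$ & 1.200 & 1.500 & 1.800\\
Discrete Laplacian & $\beta$ & 0.800 & 0.500 & 0.200\\
Best in $\mathcal B_s$ & $\theta$ & 0.480 & 0.375 & 0.180\\
Best in $\mathcal D_2$ & $\sigma_2$ & 0.300 & 0.214 & 0.095\\
Best in $\mathcal D_4$ & $\sigma_4$ & 0.171 & 0.115 & 0.049\\
Best in $\mathcal Q_1$ & $\gamma_1$ & 0.343 & 0.300 & 0.164\\
Best in $\mathcal Q_2$ & $\gamma_2$ & 0.200 & 0.167 & 0.086\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Example 1.} Take $k=0$ and a budget of $\lceil\log_2M\rceil$ pairs of diagonals. For a central band, Remark~\ref{rem:trunc} and \eqref{eq:mB} give the orders $(M/\log M)^\alpha$ and $(M/\log M)^\theta$ quoted in the Introduction. For \eqref{eq:gD} with $q=2$, formula \eqref{eq:KD} gives $\kappa_0\lesssim1$. Conversely, since the constants in Theorem~\ref{th:main} do not depend on $m$ or $r$, a sequence of preconditioners with bounded $\kappa_0$ must have $m\gtrsim\log M$ and $r\gtrsim\log M$, up to a factor depending on the bound. The same holds if $O(M^{1-\delta})$ outliers are discarded, for a fixed $\delta>0$.

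\paragraph{Example 2.} The bound \eqref{eq:mD} concerns the number of diagonals, not the number of nonzero entries. By \eqref{eq:form}, $A$ is a graph Laplacian plus a nonnegative diagonal matrix. Spectral sparsification \cite{BSS} therefore gives a spectrally equivalent matrix with $O(M)$ nonzero entries. By Example 1, these entries must be spread over at least order $\log M$ diagonals.

\subsection{2D problems}

On the unit square, with unit coefficients, orders $\alpha_1,\alpha_2\in(1,2)$ and $h=1/(M+1)$, the coefficient matrix is
\[
\mathbf A=h^{-\alpha_1}I_M\otimes A_M^{(\alpha_1)}+h^{-\alpha_2}A_M^{(\alpha_2)}\otimes I_M .
\]
We say that $\mathbf B$ has two-level bandwidth $s$ if it couples only grid points whose indices differ by at most $s$ in each direction. We say that it has $m$ offsets per direction if, in each direction, the nonzero absolute differences between the indices of coupled points take at most $m$ values.

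\begin{corollary}
Let $1\le s\le M$ and $m\ge1$. Over SPD matrices $\mathbf B$ of two-level bandwidth $s$, the infimum of $\lambda_{\max}(\mathbf B^{-1}\mathbf A)/\lambda_{\min}(\mathbf B^{-1}\mathbf A)$ is of order $\max_i(M/s)^{\theta(\alpha_i)}$. Over SPD matrices with $m$ offsets per direction, it is of order $\max_iM^{\sigma_m(\alpha_i)}$. The constants depend only on $\alpha_1$ and $\alpha_2$.
\end{corollary}
\begin{proof}
For the upper bounds, replace each $A_M^{(\alpha_i)}$ in $\mathbf A$ by the matrix $B_i$ of Proposition~\ref{pr:upper} with $k=0$. By \eqref{eq:sand} and Lemma~\ref{lem:eig}, $K_i^{-1}A_M^{(\alpha_i)}\lesssim B_i\lesssim A_M^{(\alpha_i)}$, where $K_i$ is the one-dimensional bound.

For the lower bounds, let $\omega$ be a unit eigenvector for $\lambda_1(A_M^{(\alpha_2)})$ and let $V=\omega\otimes I_M$. By Lemma~\ref{lem:eig},
\[
V^T\mathbf AV=h^{-\alpha_1}A_M^{(\alpha_1)}+h^{-\alpha_2}\lambda_1(A_M^{(\alpha_2)})I_M\asymp h^{-\alpha_1}A_M^{(\alpha_1)}.
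\]
The matrix $V^T\mathbf BV$ belongs to $\mathcal B_s$ or $\mathcal D_m$, and compression by $V$ does not increase the relative condition number. Apply Theorem~\ref{th:main}, and then exchange the two directions.
\end{proof}

\section{Conclusions}\label{sec:end}

For the one-dimensional Riesz matrix we found the order of the best spectral ratio attainable by SPD band, multi-diagonal and quasiseparable preconditioners. Entries that vary along the diagonals gain at most a constant factor over Toeplitz ones, and discarding $k$ outliers at each end has exactly the effect of dividing the size by $k+1$.

Three questions remain. Our lower bounds concern eigenvalue ratios and clusters, and we have not proved corresponding lower bounds for the number of PCG iterations, which could exploit gaps inside the spectrum. The matrix $T_M(g_{\mathcal D})$ is not banded, so it needs an inner solver such as the Galerkin multigrid of \cite{ADMST}, which we have not analyzed. Finally, in two dimensions we counted offsets per direction, and we do not know the optimal exponent when only the total number of stencil points is prescribed.

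\begin{thebibliography}{99}
\bibitem{DMS} M. Donatelli, M. Mazza, S. Serra-Capizzano, Spectral analysis and structure preserving preconditioners for fractional diffusion equations, J. Comput. Phys. 307 (2016).
\bibitem{HLNS} X. Huang, X.-L. Lin, M. K. Ng, H.-W. Sun, Spectral analysis for preconditioning of multi-dimensional Riesz fractional diffusion equations, Numer. Math. Theor. Meth. Appl. 15 (2022); arXiv:2102.01371.
\bibitem{Chan} R. H. Chan, Toeplitz preconditioners for Toeplitz systems with nonnegative generating functions, IMA J. Numer. Anal. 11 (1991).
\bibitem{Serra97} S. Serra, Optimal, quasi-optimal and superlinear band-Toeplitz preconditioners for asymptotically ill-conditioned positive definite Toeplitz systems, Math. Comp. 66 (1997).
\bibitem{Serra95} S. Serra, New PCG based algorithms for the solution of Hermitian Toeplitz systems, Calcolo 32 (1995).
\bibitem{LYJ} F.-R. Lin, S.-W. Yang, X.-Q. Jin, Preconditioned iterative methods for fractional diffusion equation, J. Comput. Phys. 256 (2014).
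\bibitem{SLYL} Z.-H. She, C.-X. Lao, H. Yang, F.-R. Lin, Banded preconditioners for Riesz space fractional diffusion equations, J. Sci. Comput. 86 (2021).
\bibitem{DKMT} M. Donatelli, R. Krause, M. Mazza, K. Trotti, Multigrid preconditioners for anisotropic space-fractional diffusion equations, Adv. Comput. Math. 46 (2020).
\bibitem{ADMST} D. Ahmad, M. Donatelli, M. Mazza, S. Serra-Capizzano, K. Trotti, A note on the convergence of multigrid methods for the Riesz-space equation and an application to image deblurring, arXiv:2403.16352 (2024).
\bibitem{AM} L. Aceto, M. Mazza, A rational preconditioner for multi-dimensional Riesz fractional diffusion equations, Comput. Math. Appl. 143 (2023).
\bibitem{MMR} S. Massei, M. Mazza, L. Robol, Fast solvers for two-dimensional fractional diffusion equations using rank structured matrices, SIAM J. Sci. Comput. 41 (2019); arXiv:1804.05522.
\bibitem{AxL} O. Axelsson, G. Lindskog, On the rate of convergence of the preconditioned conjugate gradient method, Numer. Math. 48 (1986).
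\bibitem{ST} S. Serra-Capizzano, E. Tyrtyshnikov, Any circulant-like preconditioner for multilevel matrices is not superlinear, SIAM J. Matrix Anal. Appl. 21 (2000).
\bibitem{NSV} D. Noutsos, S. Serra-Capizzano, P. Vassalos, Matrix algebra preconditioners for multilevel Toeplitz systems do not insure optimal convergence rate, Theoret. Comput. Sci. 315 (2004).
\bibitem{Song} Y. Song, The cost of long memory: state, context, and stability complexity in sequence models, arXiv:2610.08816 (2026).
\bibitem{Ous} A. Oustaloup, F. Levron, B. Mathieu, F. M. Nanot, Frequency-band complex noninteger differentiator: characterization and synthesis, IEEE Trans. Circuits Syst. I 47 (2000).
\bibitem{CFG} M. T. Chu, R. E. Funderlic, G. H. Golub, A rank-one reduction formula and its applications to matrix factorizations, SIAM Rev. 37 (1995).
\bibitem{BSS} J. Batson, D. A. Spielman, N. Srivastava, Twice-Ramanujan sparsifiers, SIAM J. Comput. 41 (2012).
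\end{thebibliography}
\end{document}
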